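# Small Robust Models from Average-Case Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Jha, Mahloujifar, Mahmoody and Wang [NeurIPS 2022] used digital signatures to show that a model can be far smaller when it only has to withstand efficient attackers. We ask whether this saving needs cryptography at all. We show that it is *equivalent* to the average-case hardness of NP.

From this minimal assumption we also get a much wider separation. On a task with $N$-bit instances, a model with no parameters resists efficient attackers who flip $(1/4-o(1))N$ bits. An unbounded attacker who flips $N^{1-\Omega(1)}$ bits defeats every model below any chosen polynomial size. The constant $1/4$ is optimal.

The main tool is a linear code built from a 3-CNF formula, together with a polynomial-time decoder. A satisfying assignment gives a sparse error that fools the decoder. Conversely, any error that fools it, even a polynomially heavier one, reveals a satisfying assignment.

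## 1 Introduction

Robustness to adversarial examples can force a model to be large [BS21]. Garg, Jha, Mahloujifar, Mahmoody and Wang [GJMMW22] showed that running time affects model size in two ways. Bounding the time of the *learner* can raise the number of parameters needed, and bounding the time of the *attacker* can lower it. Both results assume one-way functions.

The second result needs some hardness, since finding an adversarial example is an NP search problem. Its proof uses more than that: the data generator signs each label, so it produces hard problems together with their solutions. This suggests our first question.

> *Exactly which hardness assumption lets efficient attackers be resisted with fewer parameters?*

Earlier work leaves a gap here even if model size is ignored. Garg, Jha, Mahloujifar and Mahmoody [GJMM20] used signatures to separate efficient from unbounded attackers. They also showed that any such separation makes NP hard on average. Between the two assumptions lies Impagliazzo's Pessiland [Imp95], where hard instances can be sampled but one-way functions do not exist.

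**How much weaker can an efficient attacker be?** On product distributions, efficient attacks essentially match the concentration bounds [MM19, EMM20]. For one specially designed classifier the gap can be large [GJMM20]. A lower bound on model size, however, needs an attack on *every* small classifier. The attack of [GJMMW22] uses more than half of the budget that their small model withstands from efficient attackers.

> *Can the two budgets differ by a polynomial factor?*

**Must the model grow with the attacker?** The known separation compares polynomial time with unlimited time. It does not describe how the required size changes in between.

> *How can the number of parameters depend on the running time of the attacker?*

### 1.1 Our results

As in [GJMMW22], parameters are counted in bits and perturbations are measured in Hamming distance.

**Theorem 1 (Main results, informal).**

- **Part 1.** NP is hard on average if and only if, for every polynomial $\alpha$, there is a samplable task on $N$-bit instances with the following properties. Here $N$ does not depend on $\alpha$, and $\kappa>0$ is an absolute constant.
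  - A model with no parameters resists efficient attackers of budget $N/4-N^{1-\kappa}$.
  - Every model with $\alpha$ parameters has error about $1/2$ against an unbounded attacker of budget $N^{1-\kappa}$.
  - An efficiently learned model with $O(\alpha)$ parameters resists unbounded attackers of budget $N/4-N^{1-\kappa}$.

  The constant $1/4$ cannot be increased.
- **Part 2.** Take sizes $0=\alpha_0<\alpha_1\le\dots\le\alpha_J$ and distributional NP search problems $\Phi_0,\dots,\Phi_J$. There is one task on which $\alpha_j$ parameters resist every attacker who cannot solve $\Phi_j$. An attacker who solves $\Phi_0,\dots,\Phi_j$ defeats every model with $\alpha_{j+1}/2$ parameters.
- **Part 3.** If efficient *learners* need $\omega(N)$ times as many parameters as unbounded learners, on average over a samplable task, then one-way functions exist.

Section 2 explains the ideas. Section 4 constructs the code, and Section 5 proves the equivalence and Part 2. Section 6 proves the optimality of $1/4$ and Part 3.

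**Takeaway.** The two effects found in [GJMMW22] rest on different assumptions. A large cost to efficient learners requires cryptography. The saving against efficient attackers is available already in Pessiland. Moreover, if hardness helps even one classifier by a noticeable amount, then it gives the full separation of Part 1 on some task.

**Earlier ideas that we use.** Approximating the nearest codeword is a classical hard problem [ABSS97]. Our encoding of formulas comes from OpenAI's proof that it is hard within a polynomial factor [Ope26]. The use of Hankel determinants and valuations to analyze light codewords also comes from there. We cite that manuscript from memory and prove everything we need from it.

Our main technical contribution is an efficient *decoder* for this encoding, which hardness of approximation does not provide. Its first step is an error locator in the tradition of [Sud97, SSV17].

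Hiding the label behind a large secret table is the idea of [GJMMW22]. Combining signatures with list decoding against efficient channels goes back to [MPSW05]. Part 3 is a short application of known techniques for learning without one-way functions [IL89, IL90, HN23], and we include it for contrast. For the computational hardness of robust learning itself, see [BLPR19, DNV19].

**Limitations and open questions.** Our tasks are artificial, the polynomials are large, and $\kappa$ is small. The equivalence is stated for non-uniform samplers and attackers. We do not know whether the same assumption allows the unbounded attacker's budget to be $N^{\varepsilon}$ for every $\varepsilon>0$.

## 2 Technical overview

### 2.1 Attacks as witnesses

We need two samplable classes of strings that are close to each other, although the sampler does not know why. Hardness of the nearest codeword problem provides them. It turns a formula $\varphi$ into a linear space with a linear label function. The space has a light word of label $1$ exactly when $\varphi$ is satisfiable. Adding that word exchanges the two classes, and sampling from the space needs no witness.

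The difficulty is the classifier. It must recover the label from far more errors than the distance between the classes, and it has no signatures to show it where the errors are.

**The code.** An assignment is interpolated by a polynomial $Q(X)$. For each clause, the light word holds the graph of a polynomial derived from $Q$. Linear constraints require the power sums along each column to be low-degree polynomials. They also require all clauses to describe the same $Q$.

**First idea: reduce the error to curves.** The decoder cannot remove the whole error, because a complete polynomial graph passes the checks on a single table. It solves two linear systems instead. We prove that *any* solution leaves a remainder that comes from a few algebraic curves without finite poles.

**Second idea: remove each curve using a clause it violates.** The decoder does not see the remainder of any clause. It does see the difference between the remainders of two clauses. A curve can occur in the remainder of a clause only if it satisfies that clause. So if a curve violates some clause, comparison with that clause reveals its exact contribution. Only curves that satisfy every clause survive, and each of them gives a satisfying assignment.

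### 2.2 From the code to model size

An example carries its label several times. Copy $j$ is masked by the label of a random codeword for a fresh formula from $\Phi_j$. It is also masked by a bit derived from a secret table of $\alpha_j$ bits.

A model that stores this table can read copy $j$ unless the attacker solves the formula. An attacker who solves the formula can make the copy uniformly random. A last layer of coding multiplies the two budgets by comparable factors, until the larger one approaches $N/4$.

## 3 Preliminaries

We write $\mathsf{HD}$ for Hamming distance and $\lambda$ for the security parameter. A function is $\mathsf{negl}$ if it is $\lambda^{-\omega(1)}$. Logarithms are binary, and $0^0=1$.

### 3.1 Learning and attacks

**Definition 2.** A *task* gives, for each $\lambda$, distributions $\mathcal D_s$ on $\{0,1\}^N\times\{0,1\}$ indexed by a secret string $s$. It is *samplable* if a polynomial-size circuit samples $\mathcal D_s$ given $s$.

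A learner has *$p$ parameters* if its outputs lie in a set of at most $2^p$ classifiers that depends only on $\lambda$. It is *efficient* if polynomial-size circuits compute the $p$ bits from the sample and evaluate the resulting classifier.

For a budget $r$ and a size $T\in\mathbb N\cup\{\infty\}$, define
$$\mathrm{Risk}_{r,T}(f,\mathcal D)=\max_{A}\ \Pr_{(x,y)\leftarrow\mathcal D}\big[\mathsf{HD}(x,x')\le r\text{ and }f(x')\ne y,\text{ where }x'=A(x,y)\big].$$
The maximum is over circuits $A$ of size at most $T$.

The circuit may depend on both $f$ and $\mathcal D$, so nothing is hidden from the attacker.

### 3.2 Hardness assumptions

**Definition 3.** *NP is hard on average* if there are an NP relation, a polynomial-size sampler of instances, and a polynomial $g$ with the following property. For every polynomial-size circuit family and all large $\lambda$, with probability at least $1/g(\lambda)$ the sampled instance has a witness but the circuit fails to output one.

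This holds if some NP language is mildly hard to decide on a samplable distribution. It also holds if one-way functions exist.

For a distribution $\Phi$ on 3-CNFs, let $\mathrm{Succ}_\Phi(T)$ be the largest probability with which a circuit of size $T$ finds a satisfying assignment.

**Lemma 4.** If NP is hard on average, there is a samplable $\Phi$ with $\mathrm{Succ}_\Phi(\infty)=1-\mathsf{negl}$ and $\mathrm{Succ}_\Phi(T)=\mathsf{negl}$ for every polynomial $T$.

**Lemma 5 ([IL89]).** Suppose that no function is one-way against polynomial-size circuits. Let $G$ be computable in polynomial time, let $\rho$ be a uniform input of length $\mathrm{poly}(\lambda)$, and let $\delta>0$ be a constant. There are polynomial-size randomized circuits $\mathsf{Inv}$ such that, for infinitely many $\lambda$, the pairs $(\rho,G(\rho))$ and $(\mathsf{Inv}(G(\rho)),G(\rho))$ are within statistical distance $\delta$.

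### 3.3 Coding theory

The next lemma is a form of distance amplification [ABNNR92].

**Lemma 6.** Let $M$ be a power of two, $0<\varepsilon<1/4$, and $\varepsilon^{-2}\le R\le M$. There are a map $\mathsf{Amp}:\{0,1\}^M\to\{0,1\}^N$ with $N=\mathrm{poly}(M/\varepsilon)$ and a decoder, both polynomial-time, such that:

1. $\mathsf{HD}(\mathsf{Amp}(z),\mathsf{Amp}(z'))\le 2N\cdot\mathsf{HD}(z,z')/(R\varepsilon^2)$.
2. From any string within distance $(1/4-\varepsilon)N$ of $\mathsf{Amp}(z)$, the decoder returns a string within distance $R$ of $z$. From $\mathsf{Amp}(z)$ itself it returns $z$.

For $P\in\{0,1\}^\alpha$ and $u=(i_1,\dots,i_\lambda,v_1,\dots,v_\lambda)\in[\alpha]^\lambda\times\{0,1\}^\lambda$, put $\mathsf{mask}_P(u)=\bigoplus_t v_tP_{i_t}$.

**Lemma 7.** Let $\lambda\le\alpha\le2^\lambda$, and let $u$ be uniform.

1. Except with probability $2e^{-\lambda}$, a list of $4\alpha\lambda$ independent pairs $(u,\mathsf{mask}_P(u))$ determines $P$.
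2. For every function $g$ with values in $[-1,1]$, at most $2^{0.4\alpha}$ strings $P$ satisfy $\big|\mathbb E_u\,g(u)(-1)^{\mathsf{mask}_P(u)}\big|\ge\sqrt2\cdot0.95^{\lambda/2}$.

Lemmas 4, 6 and 7 are proved in Appendix A.

### 3.4 Recurrent sequences

**Fact 8.** A sequence $(s_j)_{j\ge0}$ over a field satisfies a linear recurrence of order at most $r$ exactly when $\sum_j s_jW^{-j-1}$ is a rational function with denominator of degree at most $r$. In that case linear algebra recovers the function from the first $2r$ terms. Its reduced monic denominator is the *minimal polynomial* of the sequence. This polynomial has degree exactly $r$ if and only if the Hankel matrix $(s_{i+i'})_{0\le i,i'<r}$ is nonsingular.

We use this over $\mathbb K(X)$, where $\mathbb K$ is a finite field of characteristic two. Polynomials in $\mathbb K(X)[W]$ can be factored in deterministic polynomial time [Len85].

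**Lemma 9.** Let $b,k\ge0$ be integers. Let a recurrent sequence over $\mathbb K(X)$ have minimal polynomial $F$ of degree $r\ge1$. Suppose that $s_j\in\mathbb K[X]$ and $\deg s_j\le b+jk$ for all $j\le r^2(b+2rk)+2r$. Then $F\in\mathbb K[X][W]$. Moreover, for every $j$, the $j$-th power sum of the roots of $F$, counted with multiplicity, is a polynomial in $X$ of degree at most $jk$.

*Proof.* Let $H_j=(s_{i+i'+j})_{0\le i,i'<r}$ and $\Delta=\det H_0\ne0$. If $A$ is the companion matrix of $F$, then $H_j=A^jH_0$.

Put $b'=r(b+2rk)$ and $n=rb'+1$. Then $\deg\Delta\le b'$, and the matrix
$$\Delta A^n=H_n\,\mathrm{adj}(H_0)$$
has polynomial entries of degree at most $b'+nk$. For each root $Q$ of $F$, the element $\Delta Q^n$ is an eigenvalue of this matrix.

Let $v$ be either the order of vanishing at an irreducible polynomial of $\mathbb K[X]$, or $-\deg$. Extend $v$ to a splitting field of $F$. Since $Q$ has degree at most $r$ over $\mathbb K(X)$, a nonzero $Q$ has $v(Q)\in\frac1e\mathbb Z$ for some $e\le r$. The valuation of an eigenvalue is at least the least valuation of a matrix entry. To see this, look at a coordinate of least valuation in an eigenvector.

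At an irreducible polynomial we have $v(\Delta)\le b'$. Hence $v(Q)\ge-b'/n>-1/r$, and so $v(Q)\ge0$. For $v=-\deg$ we have $v(\Delta)\le0$. Hence $v(Q)\ge-k-b'/n>-k-1/r$, and so $v(Q)\ge-k$.

It follows that every homogeneous symmetric polynomial of degree $j$ in the roots, with integer coefficients, lies in $\mathbb K[X]$ and has degree at most $jk$. This covers both the coefficients of $F$ and the power sums. ∎

## 4 Fooling a decoder can be as hard as finding a witness

**Construction 10.** Let $\varphi$ be a 3-CNF with at most $m$ variables and at most $m$ clauses. Let $k\ge\max(m,2)$ be a power of two, and set
$$D=32k^4,\qquad B=D^4,\qquad L=4k^2B,\qquad q=32k^3B.$$
These values satisfy
$$DB=kq,\qquad Dk\le B,\qquad 6kB+2B+Lk<q/2.\tag{1}$$
Let $\mathbb K=\mathbb F_q$. Assign distinct points $a_1,\dots,a_m\in\mathbb K$ to the variables.

- **Tables.** A *table* is a function $c:\mathbb K^2\to\mathbb F_2$. For $g\in\mathbb K[X,W]$, let $c\langle g\rangle$ be the function $a\mapsto\sum_w c(a,w)g(a,w)$.
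- **Moments.** A *moment sequence* is a tuple $\mu=(\mu_0,\dots,\mu_L)$ with $\mu_j\in\mathbb K[X]$ and $\deg\mu_j\le jk$. For $g=\sum_{j\le L}g_j(X)W^j$, put $\mu[g]=\sum_jg_j\mu_j$. A table *has moments* $\mu$ if $c\langle W^j\rangle=\mu_j$ as functions for all $j\le L$. By (1), such a $\mu$ is unique. We then have $c\langle g\rangle=\mu[g]$ as functions.
- **Clauses.** Consider the pairs $\tau=(C,\beta)$, where $C$ is a clause and $\beta$ is an assignment to its variables that satisfies it. Let $Z_C=\prod_{i\in C}(X-a_i)$. Let $I_\tau$ have degree at most two and satisfy $I_\tau(a_i)=\beta_i$ for $i\in C$. Put $\Theta_\tau=I_\tau+Z_CW$.
- **The code.** A word consists of one table $c^\tau$ for each $\tau$, padded with zeros to length $8mq^2$. It belongs to $\mathcal V_\varphi$ if every $c^\tau$ has moments $\mu^\tau$ and, for each $j\le L$, the polynomial
$$\mu^C_j=\sum_{\tau=(C,\beta)}\mu^\tau[\Theta_\tau^{\,j}]\tag{2}$$
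is the same for all clauses $C$.
- **The label.** Put $\mathsf{lab}(c)=\mu_0^C$. This is a constant in $\mathbb F_2$.

All conditions are $\mathbb F_2$-linear, and so is $\mathsf{lab}$. A basis of $\mathcal V_\varphi$ can therefore be computed in time $\mathrm{poly}(k)$.

**Theorem 11.** There are deterministic $\mathrm{poly}(k)$-time algorithms $\mathsf{Dec}$ and $\mathsf{Ext}$ such that the following hold for every $\varphi$.

1. From a satisfying assignment one can efficiently compute a word in $\mathcal V_\varphi$ of label $1$ and weight at most $mq$.
2. Let $c\in\mathcal V_\varphi$ and $\mathsf{HD}(c,c')\le kq/2$. Then $\mathsf{Dec}(\varphi,c')=\mathsf{lab}(c)$, or else $\mathsf{Ext}(\varphi,c,c')$ is a satisfying assignment of $\varphi$.

### 4.1 Proof of Theorem 11

**The light word.** Let $Q\in\mathbb K[X]$ have degree less than $m$ and take the assigned values at the points $a_i$. For each clause $C$, let $\tau=(C,\beta)$ record the restriction of the assignment to $C$. Then $Q_C=(Q-I_\tau)/Z_C$ is a polynomial of degree at most $k$.

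Let $c^\tau$ be the indicator of the graph of $Q_C$, and let the other tables of $C$ be zero. Then $\mu^\tau_j=Q_C^j$, so $\mu^C_j=Q^j$ for every $C$. This word lies in $\mathcal V_\varphi$, has label $1$, and has weight at most $mq$.

**Decoding one table.** Fix $\tau$ and drop it from the notation. Write $c'=c+e$, where $c$ has moments $\mu$ and $e$ has weight at most $kq/2$. The decoder solves two linear systems over $\mathbb K$.

- **Step 1.** Find a nonzero $\Lambda\in\mathbb K[X,W]$ with $\deg_X\Lambda\le B$ and $\deg_W\Lambda\le D$ that has the following property. For every $j\le L-D$, the function $c'\langle\Lambda W^j\rangle$ is a polynomial of degree at most $2B+jk$.
- **Step 2.** Find a moment sequence $\hat\mu$ with $\hat\mu[\Lambda W^j]=c'\langle\Lambda W^j\rangle$ for every $j\le L-D$.

The polynomial $\mu[\Lambda W^j]$ always has degree at most $B+(D+j)k\le2B+jk$. So the condition in Step 1 holds for $c'$ exactly when it holds for $e$.

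Since $(D+1)(B+1)>kq/2$, some nonzero $\Lambda^*$ with the allowed degrees vanishes on the support of $e$. Thus Step 1 has a solution. The decoder may find a different one, and the next claim shows that this does no harm.

**Claim 12.** For every solution $\Lambda$ of Step 1, Step 2 has a solution.

*Proof.* For $j\le L-D$, let $\nu_j$ be the polynomial of degree at most $2B+jk$ that equals $e\langle\Lambda W^j\rangle$. It suffices to find a moment sequence $\sigma$ with $\sigma[\Lambda W^j]=\nu_j$, because $\mu+\sigma$ then solves Step 2.

Let $E_a=\{w:e(a,w)=1,\ \Lambda(a,w)\ne0\}$, so that
$$\nu_j(a)=\sum_{w\in E_a}\Lambda(a,w)w^j.$$
Call $a$ *light* if $|E_a|\le k$. At least $q/2$ points are light. Let $r\le k$ be the largest value of $|E_a|$ at a light point. If $r=0$, then every $\nu_j$ is zero by (1), and we take $\sigma=0$.

Otherwise let $H=(\nu_{i+i'})_{0\le i,i'<r}$ and $\Delta=\det H$. We have
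$$H(a)=V^{\mathsf T}\,\mathrm{diag}\big(\Lambda(a,w)\big)_{w\in E_a}\,V,\qquad V=(w^i)_{w\in E_a,\ i<r}.$$
So at a light point, $\Delta(a)\ne0$ exactly when $|E_a|=r$. In particular $\Delta\ne0$.

The polynomials $\nu_0,\dots,\nu_{2r-1}$ have degree at most $3B$, so $\deg\Delta\le3kB$. Call $a$ *good* if it is light and $\Delta(a)\ne0$. There are at least $q/2-3kB$ good points.

Define $F=\sum_{i\le r}F_iW^i$ over $\mathbb K(X)$ by $F_r=1$ and the equations $\sum_iF_i\nu_{i+j}=0$ for $j<r$. By Cramer's rule, each $\Delta F_i$ is a polynomial of degree at most $3kB$. At a good point the specialized system is nonsingular, and the coefficients of $\prod_{w\in E_a}(W-w)$ solve it. Hence
$$F(a,W)=\prod_{w\in E_a}(W-w)\qquad\text{for every good }a.\tag{3}$$

For $j+r\le L-D$, the polynomial $\sum_i\Delta F_i\nu_{i+j}$ therefore vanishes at all good points. Its degree is at most $3kB+2B+Lk$, so it is zero by (1). Thus $\nu_0,\dots,\nu_{L-D}$ begins a sequence that satisfies the recurrence $F$. Since $\Delta\ne0$, the minimal polynomial of that sequence is $F$.

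Lemma 9 applies with $b=2B$, because $3k^2B+2k\le L-D$. It shows that $F\in\mathbb K[X][W]$ and that the power sums $\sigma_0,\dots,\sigma_L$ of the roots of $F$ form a moment sequence.

By (3) and Newton's identities, $\sigma_j(a)=\sum_{w\in E_a}w^j$ at good points. So $\sigma[\Lambda W^j]$ and $\nu_j$ agree at all good points. Both have degree at most $2B+Lk$, and by (1) they are equal. ∎

**Claim 13.** For every solution $\hat\mu$ of Step 2, the terms $\hat\mu_j-\mu_j$ with $j\le L-2D$ begin a recurrent sequence $\xi$ of order at most $2D$. Its minimal polynomial lies in $\mathbb K[X][W]$.

*Proof.* By linearity, $(\hat\mu-\mu)[\Lambda g]=e\langle\Lambda g\rangle$ as functions whenever $\deg_Wg\le L-D$. Take $g=\Lambda^*W^j$ with $j\le L-2D$. The right side vanishes. The left side has degree at most $2B+Lk<q$, so it is the zero polynomial.

The nonzero polynomial $\Lambda\Lambda^*$ therefore gives a recurrence of order at most $2D$. If $\xi=0$, its minimal polynomial is $1$. Otherwise Lemma 9 applies with $b=0$, because $16D^3k+4D\le L-2D$. ∎

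**Comparing the clauses.** Restore the index $\tau$. Regard the infinite sequence $\xi^\tau$ as a linear functional on $\mathbb K(X)[W]$. Define $\hat\mu^C_j$ and $\xi^C_j$ as in (2), and put
$$S^C=\sum_{j\ge0}\xi^C_jW^{-j-1}.$$

Let $F\in\mathbb K(X)[W]$ be monic and irreducible. Say that $F$ *satisfies* $C$ if $F\in\mathbb K[X][W]$ and, for some satisfying assignment $\beta$ of $C$,
$$F(a_i,W)=(W-\beta_i)^{\deg F}\qquad\text{for all }i\in C.$$
The bit $\beta_i$ is determined by $F$ and $i$. Hence an $F$ that satisfies every clause gives a satisfying assignment of $\varphi$.

**Claim 14.** $S^C$ is a rational function with denominator of degree at most $16D$. Every monic irreducible factor of its reduced denominator satisfies $C$.

*Proof.* There are at most eight pairs $\tau=(C,\beta)$, so it suffices to treat one summand. For a monic $G$, put
$$\tilde G(W)=Z_C^{\deg G}\,G\big((W-I_\tau)/Z_C\big).$$
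This operation preserves products, monicity and irreducibility, and $\tilde G(\Theta_\tau)=Z_C^{\deg G}G(W)$.

The functional $\xi^\tau$ kills all multiples of its minimal polynomial $F_\tau$. So the sequence $\xi^\tau[\Theta_\tau^{\,j}]$ satisfies the recurrence $\tilde F_\tau$, which has order at most $2D$.

The irreducible factors of $\tilde F_\tau$ are the $\tilde G$ with $G$ a monic irreducible factor of $F_\tau$. By Claim 13 and Gauss's lemma, such a $G=\sum_{t\le r}G_tW^t$ has coefficients in $\mathbb K[X]$. Hence
$$\tilde G=\sum_{t\le r}G_tZ_C^{\,r-t}(W-I_\tau)^t\in\mathbb K[X][W].$$
Setting $X=a_i$ for $i\in C$ leaves $(W-\beta_i)^r$. ∎

Fix a clause $C_1$. Since $c\in\mathcal V_\varphi$, for $j\le L-2D$ we have
$$\hat\mu^{C_1}_j-\hat\mu^C_j=\xi^{C_1}_j-\xi^C_j.$$
The right side has order at most $32D$, and $L-2D\ge64D$. The decoder finishes as follows.

- **Step 3.** Use Fact 8 to compute $S^{C_1}-S^C$ for every $C$. Factor the reduced denominators.
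- **Step 4.** For each distinct monic irreducible factor $F$, choose a clause $C(F)$ that $F$ does not satisfy. In the partial fraction expansion of $S^{C_1}-S^{C(F)}$, take the terms whose denominators are powers of $F$. Let $\hat S$ be the sum of these terms over all $F$. Output $\hat\mu_0^{C_1}$ minus the coefficient of $W^{-1}$ in the expansion of $\hat S$ in powers of $1/W$.

If a step fails or the result is not a bit, the decoder outputs $0$. All degrees are $\mathrm{poly}(k)$, so it runs in polynomial time.

The extractor knows $c$, and hence every $\mu^\tau$. It repeats Steps 1 and 2, computes each $S^C$, and factors its denominator. If some factor satisfies all clauses, it outputs the corresponding assignment.

Suppose that no factor satisfies all clauses. Then the clause $C(F)$ in Step 4 always exists. By Claim 14, $S^{C(F)}$ has no terms at $F$, so the terms taken are exactly those of $S^{C_1}$ at $F$. Also, every factor of the denominator of $S^{C_1}$ violates some clause $C$. It therefore appears in the denominator of $S^{C_1}-S^C$ and is found in Step 3.

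Thus $\hat S=S^{C_1}$, and the output is $\hat\mu^{C_1}_0-\xi^{C_1}_0=\mathsf{lab}(c)$. This proves Theorem 11. ∎

## 5 Average-case hardness is what lets robust models be small

**Construction 15.** Let $J\le\lambda$. Let $\alpha_0=0$, and let $\lambda\le\alpha_1\le\dots\le\alpha_J\le2^\lambda$ be powers of two. Let $\Phi_0,\dots,\Phi_J$ be distributions on 3-CNFs with at most $m$ variables and clauses, where $m=\mathrm{poly}(\lambda)$ and $m>\max(\lambda,8)$.

Use Construction 10 with $k$ the least power of two that is at least $4m^5$. Put $R=kq/2$ and $\varepsilon=1/m$.

The secret is $s=(P_1,\dots,P_J)$ with $P_j\in\{0,1\}^{\alpha_j}$. At level $0$, both $P_0$ and $u_0$ are empty and the mask is $0$. An example from $\mathcal D_s$ is drawn as follows.

1. Choose a uniform label $y$.
2. Independently for each $j$, draw $\varphi_j\leftarrow\Phi_j$, a uniform $c_j\in\mathcal V_{\varphi_j}$, and a uniform $u_j$. Put
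$$b_j=y\oplus\mathsf{lab}(c_j)\oplus\mathsf{mask}_{P_j}(u_j).$$
3. The *header* lists all triples $(\varphi_j,u_j,b_j)$ in a fixed-length format, with $\lambda$ bits for each table index.
4. Let $z$ consist of $c_0,\dots,c_J$ and $2R+1$ copies of the header, padded with zeros so that its length is a power of two. Output $(\mathsf{Amp}(z),y)$.

The two budgets are $r_-=N/m$ and $r_+=N/4-N/m$.

The classifier $f_{j,P}$ runs the decoder of Lemma 6, recovers the header by majority, and reads a word $c_j'$. It outputs
$$b_j\oplus\mathsf{Dec}(\varphi_j,c_j')\oplus\mathsf{mask}_P(u_j).$$

Level $0$ makes the label a fixed function of the unperturbed instance. The length $N$ does not depend on the sizes $\alpha_j$. We have $N\le m^{1/\kappa}$ for an absolute constant $\kappa>0$, and so $N/m\le N^{1-\kappa}$.

The next two theorems form Part 2 of Theorem 1.

**Theorem 16.** For every $s$ and $j$, a learner with $\alpha_j$ parameters and running time $\mathrm{poly}(\lambda,\alpha_j)$ outputs $f_{j,P_j}$ except with probability $2e^{-\lambda}$. For every $T\le\infty$,
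$$\mathrm{Risk}_{r_+,T}(f_{j,P_j},\mathcal D_s)\le\mathrm{Succ}_{\Phi_j}(T+\mathrm{poly}(\lambda)).$$

**Theorem 17.** Let $j<J$, $T\le\infty$, and $T'=(j+1)T+\mathrm{poly}(\lambda)$. Let $\mathcal F$ be any set of at most $2^{\alpha_{j+1}/2}$ classifiers, efficient or not. For all but a negligible fraction of secrets $s$, every $f\in\mathcal F$ satisfies
$$\mathrm{Risk}_{r_-,T'}(f,\mathcal D_s)\ge\frac12-\sum_{i\le j}\big(1-\mathrm{Succ}_{\Phi_i}(T)\big)-\mathsf{negl}.$$

The case of two levels gives the characterization.

**Theorem 18.** The following statements are equivalent.

- **(a)** NP is hard on average.
- **(b)** There are samplable distributions $\mathcal D$, polynomial-size classifiers $f$, budgets $r$, and a polynomial $g$ such that, for every polynomial $T$ and all large $\lambda$,
$$\mathrm{Risk}_{r,\infty}(f,\mathcal D)\ge\mathrm{Risk}_{r,T}(f,\mathcal D)+1/g(\lambda).$$
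- **(c)** There are $N=\mathrm{poly}(\lambda)$ and budgets $r_-\le r_+$, with $r_-\le N^{1-\kappa}$ and $r_+\ge N/4-N^{1-\kappa}$, for which the following holds. For every polynomial $\alpha\ge\lambda$, some samplable task with $N$-bit instances and uniform labels has these properties.
  1. One fixed polynomial-time classifier has negligible $\mathrm{Risk}_{r_+,T}$ for every $s$ and every polynomial $T$.
  2. For every set of $2^\alpha$ classifiers and all but a negligible fraction of $s$, each member has $\mathrm{Risk}_{r_-,\infty}\ge1/2-\mathsf{negl}$.
  3. An efficient learner with at most $4\alpha$ parameters has negligible expected $\mathrm{Risk}_{r_+,\infty}$ for every $s$.

With many levels and exponential hardness, the required size can follow any growth rate, up to a polynomial change in the attacker's time.

**Corollary 19.** Let $0<\delta\le1$. For each $j$, let $\Psi_j$ be a distribution on satisfiable 3-CNFs of size $\mathrm{poly}(j)$ that circuits of size $2^j\mathrm{poly}(j)$ always solve. Suppose that $\mathrm{Succ}_{\Psi_j}(2^{\delta j})\le2^{-\delta j}$ for large $j$.

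Use Construction 15 with $J=\lambda$, $\Phi_j=\Psi_j$, and any allowed sizes. There is a polynomial $T_0$ such that the following hold against attackers of size $T$, for $T_0(\lambda)\le T\le2^{\delta\lambda-1}$.

- With $\alpha_{\lceil\log(2T)/\delta\rceil}$ parameters, a learner achieves expected risk at most $1/T+\mathsf{negl}$ at budget $r_+$.
- With $\frac12\alpha_{\lfloor(\log T)/2\rfloor}$ parameters, every learner has risk at least $1/2-\mathsf{negl}$ at budget $r_-$, for almost all $s$.

For example, take $\alpha_j$ of order $\min(\lambda2^j,2^\lambda)$, so that the secret is exponentially long. Attackers of any fixed polynomial size are then resisted by an efficiently learned model. Yet every learner with polynomially many parameters loses to some polynomial-size attacker.

### 5.1 Proof of Theorem 16

Nothing has to be learned for $j=0$. For $j\ge1$, the learner decodes each training instance exactly and computes $y\oplus b_j\oplus\mathsf{lab}(c_j)=\mathsf{mask}_{P_j}(u_j)$. This is a linear equation in $P_j$. By Lemma 7, Gaussian elimination on $4\alpha_j\lambda$ examples recovers $P_j$ except with probability $2e^{-\lambda}$.

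Now let $x'$ be within distance $r_+$ of $x=\mathsf{Amp}(z)$. The classifier recovers $z$ with at most $R$ errors. So it reads the header correctly, and $\mathsf{HD}(c_j,c_j')\le kq/2$. If it errs, then $\mathsf{Dec}(\varphi_j,c_j')\ne\mathsf{lab}(c_j)$. By Theorem 11, $\mathsf{Ext}(\varphi_j,c_j,c_j')$ then satisfies $\varphi_j$.

An attacker therefore gives a solver for $\Phi_j$. On input $\varphi$, the solver builds an example with $\varphi_j=\varphi$, runs the attacker, decodes the result, and runs $\mathsf{Ext}$.

The label, the other levels, $u_j$, its mask, and the coins used to draw $c_j$ are all independent of $\varphi_j$. Hard-wiring their best values gives a circuit of size $T+\mathrm{poly}(\lambda)$. It succeeds at least as often as the attacker. ∎

### 5.2 Proof of Theorem 17

**The attack.** The attacker recovers $z$ and runs an optimal solver of size $T$ on each $\varphi_i$ with $i\le j$. When the solver succeeds, the attacker computes the light word $e_i$ of Theorem 11 and adds it to $c_i$ with probability $1/2$. It then applies $\mathsf{Amp}$ again.

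At most $(j+1)mq\le m^2q$ bits of $z$ change. By Lemma 6, the instance moves by at most
$$\frac{2N\cdot m^2q}{R\varepsilon^2}=\frac{4m^4N}{k}\le r_-.$$
The attacker's coins can be fixed at the end without lowering its success probability.

**The attacked levels.** For $j\le i\le J$, let $\mathcal H_i$ be the distribution $\mathcal D_s$ with $b_0,\dots,b_i$ replaced by independent uniform bits.

Condition on formulas for which all solvers succeed. Let $\theta_i$ be the attacker's coin at level $i$. The word $c_i'=c_i+\theta_ie_i$ is uniform in $\mathcal V_{\varphi_i}$ and independent of $\theta_i$. Moreover,
$$b_i=y\oplus\mathsf{lab}(c_i')\oplus\mathsf{mask}_{P_i}(u_i)\oplus\theta_i.$$
So $b_i$ is uniform and independent of the rest of the perturbed example. The perturbed example is therefore within statistical distance $\sum_{i\le j}(1-\mathrm{Succ}_{\Phi_i}(T))$ of $\mathcal H_j$.

**The remaining levels.** Fix $i>j$ and all tables except $P_i$. For $f\in\mathcal F$ and a bit $t$, consider $\mathcal H_{i-1}$ conditioned on $u_i=u$, with $t$ used in place of $\mathsf{mask}_{P_i}(u)$. Let $g_{f,t}(u)$ be the error of $f$ in this experiment. This function does not depend on $P_i$.

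The errors of $f$ on $\mathcal H_{i-1}$ and $\mathcal H_i$ differ by
$$\tfrac12\Big|\mathbb E_u\big(g_{f,0}(u)-g_{f,1}(u)\big)(-1)^{\mathsf{mask}_{P_i}(u)}\Big|.$$
By Lemma 7, this is at most $0.95^{\lambda/2}$ for all $f\in\mathcal F$ at once, except for a fraction
$$2^{\alpha_i/2}\cdot2^{0.4\alpha_i}\cdot2^{-\alpha_i}\le2^{-\lambda/10}$$
of the tables $P_i$.

Take a union bound over $i$ and add up the differences. In $\mathcal H_J$ the instance is independent of $y$, so every classifier has error exactly $1/2$ there. The theorem follows. ∎

### 5.3 Proof of Theorem 18

**(a) implies (c).** Use Construction 15 with $J=1$. Take $\Phi_0$ from Lemma 4, and let $\Phi_1$ be a fixed unsatisfiable formula. Let $\alpha_1$ be the power of two in $[2\alpha,4\alpha)$. This task is samplable. Properties 1 and 3 are Theorem 16 with $j=0$ and $j=1$. Property 2 is Theorem 17 with $j=0$ and $T=\infty$.

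**(c) implies (b).** Let $f$ be the classifier of property 1. Property 2, applied to a set containing $f$, gives a secret $s$ with $\mathrm{Risk}_{r_-,\infty}(f,\mathcal D_s)\ge1/2-\mathsf{negl}$. Against polynomial-size attackers, the risk at budget $r_-\le r_+$ is negligible. Hard-wire $s$ into the sampler.

**(b) implies (a).** This is the observation of [GJMM20]. An instance is $(f,r,x,y)$ with $(x,y)\leftarrow\mathcal D$. A witness is a string $x'$ with $\mathsf{HD}(x,x')\le r$ and $f(x')\ne y$. A witness exists with probability $\mathrm{Risk}_{r,\infty}$. A polynomial-size circuit finds one with probability at most $\mathrm{Risk}_{r,T}$ for some polynomial $T$. The difference is at least $1/g$. ∎

### 5.4 Proof of Corollary 19

For the first item, let $j=\lceil\log(2T)/\delta\rceil\le\lambda$. If $T_0$ is large enough, then $T+\mathrm{poly}(\lambda)\le2T\le2^{\delta j}$. Theorem 16 bounds the risk of $f_{j,P_j}$ by $2^{-\delta j}\le1/T$.

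For the second item, let $j=\lfloor(\log T)/2\rfloor$. The attacker of Theorem 17, run with solvers that never fail, has size $\sqrt T\cdot\mathrm{poly}(\lambda)\le T$. ∎

## 6 The budget is optimal, and large learner gaps need cryptography

A *ball classifier* has the form $x\mapsto\mathbb I[\mathsf{HD}(x,z)\ge\theta]$ with $\theta\in[N]$. There are at most $2^{2N}$ of them. So when $\alpha\ge2N$, any task with property 2 of Theorem 18(c) meets the hypothesis below for almost all $s$. The next theorem then rules out property 1 at any budget $(1/4+\Omega(1))N$.

**Theorem 20.** Let $2/N\le\gamma\le1/4$, and let $\mathcal D$ have uniform labels. Suppose that every ball classifier has $\mathrm{Risk}_{r,\infty}\ge1/2-\eta$, where $r/N+\eta\le\gamma/8$. Then every classifier $f$ has
$$\mathrm{Risk}_{(1/4+\gamma)N,\ \mathrm{poly}(N)}(f,\mathcal D)\ge\gamma/2.$$

The last theorem is Part 3 of Theorem 1. It concerns ordinary, non-robust error. The error is averaged over a uniform secret, as it is in the lower-bound proof of [GJMMW22].

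**Theorem 21.** Consider a task sampled by a polynomial-time algorithm. Suppose that some learner with $p=\mathrm{poly}(\lambda)$ parameters has expected error at most $1/10$ on every $\mathcal D_s$. If one-way functions do not exist, then an efficient learner with $O((p+1)N)$ parameters has average error below $1/3$ for infinitely many $\lambda$.

### 6.1 Proof of Theorem 20

Let $x^0$ and $x^1$ be independent instances with labels $0$ and $1$. Let $\pi^0$ and $\pi^1$ be their mean vectors, and put $\ell=\|\pi^0-\pi^1\|_1$. Set $z_i=1$ exactly when $\pi^0_i>\pi^1_i$. Then
$$\mathbb E\,\mathsf{HD}(x^1,z)-\mathbb E\,\mathsf{HD}(x^0,z)=\ell.$$
For uniform $\theta\in[N]$, the ball classifier with center $z$ has average robust risk at most $\frac12+\frac rN-\frac\ell{2N}$. The hypothesis gives $\ell\le2r+2\eta N\le\gamma N/4$. Therefore
$$\mathbb E\,\mathsf{HD}(x^0,x^1)\le\sum_i2\pi_i^0(1-\pi_i^0)+\ell\le(1/2+\gamma/4)N.$$
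By Markov's inequality, $\mathsf{HD}(x^0,x^1)\le(1/2+\gamma)N$ with probability at least $\gamma$.

Given $(x,y)$, the attacker draws an instance of the other label. It outputs a canonical midpoint of the resulting pair $(x^0,x^1)$. This pair is independent of $y$. So whenever the pair is that close, the output is within budget and is misclassified with probability $1/2$. Hard-wiring the best auxiliary instance of each label gives a circuit of size $\mathrm{poly}(N)$. ∎

### 6.2 Proof of Theorem 21

For every $s$, one of the learner's $2^p$ possible outputs has error at most $0.1$. Empirical risk minimization over these outputs, on a sample $S$ of size $O(p+1)$, has expected error at most $0.15$.

Now let $s$ be uniform, and let $(x,y)$ be a fresh example. The Bayes error of predicting $y$ from $(S,x)$ is at most $0.15$. Predicting with a fresh draw from the posterior of $y$ has error at most $0.3$, because $2t(1-t)\le2\min(t,1-t)$.

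Apply Lemma 5, with $\delta=0.02$, to the map from $s$ and all sampling coins to $(S,x)$. Predict the label generated by the coins that the inverter returns. The error is at most $0.32$ for infinitely many $\lambda$. Fix the inverter's coins by averaging. The classifier is then described by $S$, which has $O((p+1)N)$ bits. ∎

## A Missing proofs

### A.1 Proof of Lemma 4

This is Yao's amplification argument [Yao82] with a threshold. See [HNY17] for related statements.

Let $\theta$ be the probability that an instance has a witness, and let $n=\lambda g^2$. Sample $n$ instances and ask for witnesses to at least $(\theta-\frac1{4g})n$ of them. The threshold is hard-wired into the sampler. By Hoeffding's inequality, a solution exists except with probability $e^{-\lambda/8}$.

Suppose that a polynomial-size $A$ finds a solution with probability at least $\eta=1/\mathrm{poly}(\lambda)$ for infinitely many $\lambda$. Place an instance $z$ at a random position among $n-1$ fresh samples, and let $\rho(z)$ be the probability that $A$ outputs a witness for $z$. Let $H$ be the set of instances that have a witness and satisfy $\rho(z)<\eta/(2n)$.

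Repeating this experiment $\lceil2n\lambda/\eta\rceil$ times solves each solvable instance outside $H$, except with probability $e^{-\lambda}$. After fixing coins, Definition 3 gives $\Pr[H]\ge1/g-e^{-\lambda}\ge1/(2g)$.

On $n$ fresh instances, $A$ solves one that lies in $H$ with probability at most $n\cdot\eta/(2n)=\eta/2$. If it solves none of those, it succeeds only when at least $(\theta-\frac1{4g})n$ instances are solvable and outside $H$. Each instance has this property with probability at most $\theta-\frac1{2g}$. So $\eta\le\eta/2+e^{-\lambda/8}$, a contradiction.

Finally, apply the Cook–Levin reduction. It preserves solvability and maps satisfying assignments back to solutions. ∎

### A.2 Proof of Lemma 6

Index the bits of $z$ by $\mathbb F_M$. Put $t=\lceil M/(R\varepsilon^2)\rceil$, so that $t\le M$ and $t\le2M/(R\varepsilon^2)$. Fix a set $S\subseteq\mathbb F_M$ of size $t$.

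Put $d=1/2-\varepsilon$. A Reed–Solomon code concatenated with the Hadamard code encodes $t$ bits into $\mathrm{poly}(t/\varepsilon)$ bits with relative distance at least $d$. It can be decoded efficiently from any error fraction below $d/2$ [For66].

The word $\mathsf{Amp}(z)$ has one block for each $(a,b)\in\mathbb F_M^2$. This block is the encoding of $(z_{as+b})_{s\in S}$. Each bit of $z$ occurs in at most a $t/M$ fraction of the blocks, which proves item 1.

The decoder looks in each block for a codeword at relative distance $\hat e<d/2$. If it finds one, it casts a vote of weight $d/2-\hat e$ for each of the $t$ decoded bits. It then takes a weighted majority for each bit of $z$.

Let $e=e(a,b)$ be the true error fraction of a block. Count correct votes as positive and wrong votes as negative. Each vote of the block is then at least $d/2-e$:

- If $e<d/2$, the block is decoded correctly and equality holds.
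- If no codeword is found, the vote is $0$ and $e\ge d/2$.
- If a wrong codeword is found, then $\hat e\ge d-e$, so the weight is at most $e-d/2$.

Let $h_s(i)=\mathbb E[e(a,b)\mid as+b=i]$, and let $h(i)$ be its average over $s\in S$. Bit $i$ is decoded correctly whenever $h(i)<d/2$. In particular, decoding is exact when there are no errors.

Put $\bar e=\mathbb E\,e\le1/4-\varepsilon$. The values $as+b$ are uniform and pairwise independent. So the functions $h_s(as+b)-\bar e$ are projections of $e-\bar e$ onto mutually orthogonal subspaces. Bessel's and Jensen's inequalities give
$$\mathbb E_i\,(h(i)-\bar e)^2\le\frac{\mathrm{Var}(e)}{t}\le\frac1{4t}.$$
Since $d/2-\bar e\ge\varepsilon/2$, at most $M/(t\varepsilon^2)\le R$ bits are decoded wrongly. ∎

### A.3 Proof of Lemma 7

Write $\chi_P(u)=(-1)^{\mathsf{mask}_P(u)}$. If $\mathsf{HD}(P,P')=h$, then $\mathbb E\,\chi_P\chi_{P'}=(1-h/\alpha)^\lambda$.

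For item 1, one sample separates $P'$ from $P$ with probability at least $h/(2\alpha)$. So $P'$ survives all samples with probability at most $e^{-2\lambda h}$. There are at most $\alpha^h\le e^{\lambda h}$ strings at distance $h$. Summing over $h\ge1$ gives at most $2e^{-\lambda}$.

For item 2, put $\eta=\sqrt2\cdot0.95^{\lambda/2}$. Among the strings in question, take a maximal subset with pairwise distances above $\alpha/20$, and let $n$ be its size. With suitable signs, the Cauchy–Schwarz inequality gives
$$(n\eta)^2\le\mathbb E\Big(\sum\pm\chi_P\Big)^2\le n+n^2\eta^2/2.$$
Hence $n\le0.95^{-\lambda}\le2^{0.08\alpha}$. Every string in question is within distance $\alpha/20$ of the subset, and a ball of that radius has at most $2^{0.29\alpha}$ points. The total is at most $2^{0.4\alpha}$. ∎
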